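# Predicted Weights for Ad Delivery Are Robust in Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a day of ad traffic may differ from its forecast before proportional weights computed on the forecast stop working. The known guarantees charge for every impression whose type was mispredicted, so they say nothing when types rarely repeat. We show that it suffices to predict the cuts of the matching instance. Suppose every cut is predicted to within $\delta\cdot\mathrm{OPT}$, every impression has at most $D$ neighbors, and $\gamma=\delta\ln D$. Then proportional weights are $\big(1-O(\sqrt{\gamma\log(1/\gamma)})\big)$-competitive in any arrival order, even if the two instances have no type in common.

For $D\ge\delta^{-4}$ this rate, including both logarithms, is optimal among all rules that allocate an impression without looking at the others. We also show that every online algorithm loses an $\Omega(\sqrt\delta)$ fraction of the optimum.

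## 1 Introduction

An algorithm with predictions is judged by how its performance decays with the prediction error. Such a guarantee is useful only if the error is measured in a way that lets a reasonable forecast score well. This paper revisits the error measure for the delivery of impression ads.

**Capacitated Online Matching:** Advertisers with capacities are known in advance. Impressions arrive one at a time, and each must be split irrevocably among its neighboring advertisers. The objective is the total amount matched. Without predictions, the optimal competitive ratio is $1-1/e$ [12].

**Proportional Weights for Online Matching:** The algorithm PW of Agrawal, Zadimoghaddam and Mirrokni [1] gives each advertiser a weight and splits each impression in proportion to the weights of its neighbors. Lavastida, Moseley, Ravi and Xu [15] compute the weights on earlier days and apply them to a new day. Extending [14], they prove a competitive ratio of $1-\epsilon-2\eta/\mathrm{OPT}$. Here $\eta$ is the $\ell_1$ change in the supplies of the impression types plus the $\ell_1$ change in the capacities. They also introduce IPW, a variant that skips full advertisers.

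The measure $\eta$ is demanding. A type is a set of advertisers, so an impression that gains one neighbor counts as wholly mispredicted. Indeed, [15] reports large $\ell_1$ distances between days of real traffic.

The offline optimum is more tolerant. It depends on the traffic only through the *reach* of each set of advertisers, which is the number of impressions adjacent to the set. This suggests a question: *if two days look alike to the offline optimum, do the weights of one work on the other?*

**Results:** Let $\Delta$, the *cut distance*, be the largest change in the value of any one cut of the matching instance. It never exceeds $\eta$, and it can be negligible when $\eta$ is as large as possible. Call a rule *oblivious* if its split of an impression does not depend on the other arrivals. PW is oblivious, but a general oblivious rule may store a separate split for every type.

**Theorem 1.1.** *Suppose that $\Delta\le\delta\cdot\mathrm{OPT}$ and that all forecast and actual impressions have at most $D\ge2$ neighbors. Let $\gamma=\delta\ln D$ be at most a small absolute constant.*

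1. *With weights computed from the forecast, PW and IPW are $\big(1-O(\sqrt{\gamma\log(1/\gamma)})\big)$-competitive.*
2. *If $D\ge\delta^{-4}$, every oblivious rule has worst-case ratio at most $1-\Omega(\sqrt{\gamma\log(1/\gamma)})$.*
3. *If $D\ge 2/\delta$, every online algorithm has worst-case ratio at most $1-\Omega(\sqrt\delta)$.*

Both lower bounds allow randomization and full knowledge of the forecast. So one number per advertiser extracts as much from a forecast as any online algorithm can, up to logarithmic factors.

Part 1 follows from a stability inequality that holds for every weight vector, including those analyzed in [15]. We also give an adaptive algorithm that attains the same rate without knowing $\delta$.

## 2 Related Work

**Matching with Predictions:** The closest results are the $\ell_1$ bounds of [14, 15]. The proof in [15] bounds the change of one cut by $\eta$, and separately bounds the change in the value of PW by $\eta$. We show that the cuts alone control the second quantity. Choo et al. [3] also use the $\ell_1$ distance between type counts, and Kumar et al. [13] count unpredicted vertices. Jin and Ma [10] and Lindermayr et al. [17] study trade-offs between consistency and robustness when the advice is a matching. We know of no earlier guarantee for online matching in terms of cut distance.

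**Learning from Samples:** Vee et al. [20] compute compact allocation plans that extend from a sample to unseen impressions. Faw et al. [6] obtain near-optimal guarantees from few samples. They use rules that they call online-history independent, which closely resemble our oblivious rules. These results need a probabilistic link between the training data and the input. In our setting an adversary may choose the input after seeing the weights.

**Techniques:** The distance is modeled on the cut norm of Frieze and Kannan [8]. The loads of PW form the weighted Shapley value [11] of the reach function, and our integral formula is a variant of Owen's formula for such values [19]. Markov-type inequalities were applied to bounded polynomials on the cube by Filmus et al. [7]. Chebyshev polynomials were applied to sizes of unions by Linial and Nisan [18].

Algorithm 1 is a one-sided version of the update in [1], whose dependence on sparsity was studied by Łącki et al. [16]. Stability estimates for matrix scaling, such as [4, 5], assume kernels bounded above and below, which excludes our graphs. For qualitative stability of entropic transport, see [9].

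## 3 Preliminaries

Let $A$ be a set of $n$ advertisers. For a vector $v$ indexed by $A$, write $v(S)=\sum_{a\in S}v_a$. A *type* is a nonempty set $N\subseteq A$. An instance $\mathcal I=(\mu,C)$ gives each type a supply $\mu(N)\ge0$ and each advertiser a capacity $C_a\ge0$. We allow real values. The *degree* of $\mathcal I$ is the largest $|N|$ with $\mu(N)>0$.

The forecast is an instance $\hat{\mathcal I}=(\hat\mu,\hat C)$ on the same advertisers, and hats mark its quantities. Throughout, $D\ge2$ is a known bound on the degrees of both instances. One can always take $D=n$.

**Cut Distance:** For $S\subseteq A$, let
$$\mathrm{cut}(S)=\sum_{N:\,N\cap S\ne\emptyset}\mu(N)+C(A\setminus S).$$
The first term is the reach of $S$. By the max-flow min-cut theorem, $\mathrm{OPT}=\min_S\mathrm{cut}(S)$.

**Definition 3.1.** The cut distance between $\mathcal I$ and $\hat{\mathcal I}$ is $\Delta=\max_{S\subseteq A}|\mathrm{cut}(S)-\widehat{\mathrm{cut}}(S)|$.

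It satisfies the triangle inequality, and $|\mathrm{OPT}-\widehat{\mathrm{OPT}}|\le\Delta\le\eta$. When $C=\hat C$,
$$\Delta=\max_{C'}\big|\mathrm{OPT}(\mu,C')-\mathrm{OPT}(\hat\mu,C')\big|,$$
because capacities that are large on $S$ and zero elsewhere make the optimum equal to the reach of $S$. This is the sense in which the two days look alike to the offline optimum.

For an example, fix the capacities and let each day consist of $m$ independent draws from one distribution over types. Hoeffding's inequality and a union bound over $S$ give $\Delta=O(\sqrt{mn})$ with probability $1-2^{-n}$. If no type is drawn twice, then $\eta=2m$.

**Proportional Weights:** Positive weights $\alpha$ give advertiser $a$ the load $L_a=\sum_{N\ni a}\mu(N)\,\alpha_a/\alpha(N)$. In every arrival order, PW matches
$$\mathrm{val}(\alpha,\mathcal I)=\sum_a\min\{L_a,C_a\}=\min_{S\subseteq A}\big[L(S)+C(A\setminus S)\big].\tag{3.1}$$
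An advertiser that IPW never fills receives at least its PW share of every impression. Hence IPW matches at least $\mathrm{val}(\alpha,\mathcal I)$.

An oblivious rule fixes, before any arrival, fractions $x_a(N)\ge0$ for $a\in N$ with $\sum_{a\in N}x_a(N)\le1$. They may be random and may depend on $\hat{\mathcal I}$, $C$, $D$ and $\delta$. Its value is $\sum_a\min\{L_a,C_a\}$, where now $L_a=\sum_{N\ni a}\mu(N)x_a(N)$.

## 4 Robustness of Proportional Weights in Cut Distance

We first show that any weight vector has nearly the same value on two instances with nearly the same cuts. The error depends logarithmically on the spread of the weights.

**Theorem 4.1.** *If $\max_a\alpha_a\le\kappa\min_a\alpha_a$, then for every integer $k\ge2$,*
$$\mathrm{val}(\alpha,\mathcal I)\ \ge\ (1-2^{2-k})\,\mathrm{val}(\alpha,\hat{\mathcal I})-18\,k\,\Delta\ln(eD\kappa).$$

The proof has two steps. The load on a set of advertisers is a derivative of the potential $\sum_N\mu(N)\ln\alpha(N)$. We write changes in this potential as an integral of the reach of random sets, in which only $O(\log(D\kappa))$ scales matter. Bernstein's inequality then passes from the potential to its derivative.

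It remains to find good weights of small spread. Algorithm 1 does so by capping the weights.

> **Algorithm 1: Capped Weights**
>
> **Input:** forecast $\hat{\mathcal I}$, degree bound $D$, and $\epsilon\in(0,1)$.
>
> 1. Let $\kappa$ be the least power of $1+\epsilon/2$ that is at least $D^{1+4/\epsilon}$.
> 2. Set $\alpha_a=1$ for all $a$.
> 3. While some $a$ has $\alpha_a<\kappa$ and $(1+\epsilon/2)\hat L_a<\hat C_a$, multiply $\alpha_a$ by $1+\epsilon/2$.

**Lemma 4.2.** *Algorithm 1 stops after $O(n\epsilon^{-2}\log D)$ updates. Its weights lie in $[1,D^{6/\epsilon}]$ and satisfy $\mathrm{val}(\alpha,\hat{\mathcal I})\ge(1-\epsilon)\widehat{\mathrm{OPT}}$.*

Run Algorithm 1 with parameter $\epsilon/2$, apply Theorem 4.1 with $k=\lceil\log_2(8/\epsilon)\rceil$, and use $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-\Delta$. This gives the following theorem.

**Theorem 4.3.** *For every $\epsilon\in(0,1)$, weights can be computed from $\hat{\mathcal I}$, in time polynomial in its size and $1/\epsilon$, with which PW and IPW have competitive ratio at least*
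$$1-\epsilon-O\!\left(\frac{\Delta}{\mathrm{OPT}}\cdot\frac{\log D\,\log(2/\epsilon)}{\epsilon}\right)$$
*on every instance $\mathcal I$ of degree at most $D$.*

Write $f(\gamma)=\sqrt{\gamma\ln(1/\gamma)}$. Taking $\epsilon=f(\gamma)$ proves part 1 of Theorem 1.1.

These weights are $(1-\epsilon)$-approximate on the forecast, so the $\ell_1$ guarantee of [15] holds for them too. Conversely, the weights analyzed in [15] have $\ln\kappa=O(\epsilon^{-1}\log(n/\epsilon))$. By Theorem 4.1, they satisfy the same bound with $2\epsilon$ for the term $\epsilon$ and $\log(n/\epsilon)$ for $\log D$.

Choosing $\epsilon$ well requires an estimate of $\Delta$. An adaptive algorithm can instead double its estimate whenever the arrivals refute it. This algorithm solves linear programs of exponential size.

**Theorem 4.4.** *There is a deterministic online algorithm that is given no bound on $\Delta$ and is $(1-O(f(\gamma)))$-competitive whenever $\gamma:=\max\{\Delta,1\}\ln D/\mathrm{OPT}\le1/2$.*

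Appendix B proves Theorem 4.1, Lemma 4.2 and Theorem 4.4.

## 5 Limits on Robustness in Cut Distance

The offline optimum moves by at most $\Delta$, so one might hope to replace $\eta$ by $\Delta$ in the bound of [15]. No online algorithm achieves this.

**Theorem 5.1.** *Let $w\ge3$ and $n=w(w+1)$. There is a forecast on $n$ unit-capacity advertisers with the following property. Every randomized online algorithm matches at most $\mathrm{OPT}-(w/2-1)$ in expectation on some instance with $\Delta=1$ and $n-1\le\mathrm{OPT}\le n$.*

The advertisers are arranged in levels, and each impression is adjacent to all levels above its own. A cut then detects an error only in the highest level that it meets, while an online algorithm pays for the errors in all levels. Appendix C has the details. Taking the least $w$ with $n-1\ge1/\delta$ proves part 3 of Theorem 1.1.

For oblivious rules, both logarithms in the upper bound are necessary as well.

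**Theorem 5.2.** *There are constants $c_0,\gamma_0>0$ such that the following holds whenever $D\ge\delta^{-4}$ and $\gamma=\delta\ln D\le\gamma_0$. There is a forecast of degree at most $D$ for which every oblivious rule has expected value at most $(1-c_0f(\gamma))\,\mathrm{OPT}$ on some instance with the same capacities, degree at most $D$, and $\Delta\le\delta\cdot\mathrm{OPT}$.*

The construction uses three devices:

- It repeats an error across levels, as in Theorem 5.1.
- It repeats the error across $\Theta(\log D)$ scales of neighborhood size. A cut sees only about one scale.
- It shapes the error by a Chebyshev polynomial of degree $\Theta(\log(1/\gamma))$, so that loads move more than cuts do.

See Appendix D for the proof. The number of advertisers there is not bounded by a polynomial in $D$, so we claim tightness in terms of $D$ and not in terms of $n$.

## 6 Conclusions

Proportional weights need only a forecast of reach, and in the range of Theorem 5.2 they use it as well as any oblivious rule can. For adaptive algorithms the optimal loss lies between $\Omega(\sqrt\delta)$ and $O(f(\delta\ln D))$. We do not know whether adaptivity can remove the dependence on $D$. We have run no experiments, and it would be informative to estimate $\Delta$ on the data of [15].

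## A Polynomial Inequalities

**Theorem A.1** (Markov and Bernstein; see [2, Section 5.1]). *Let $p$ be a real polynomial of degree at most $k$ with $|p|\le B$ on an interval of length one. Then $|p'|\le2k^2B$ throughout the interval, and $|p'|\le2kB$ at its midpoint.*

The Chebyshev polynomials are defined by $T_0=1$, $T_1(x)=x$ and $T_{k+1}=2xT_k-T_{k-1}$. They satisfy $|T_k|\le1$ on $[-1,1]$. For odd $k$, we have $T_k(0)=0$ and $|T_k'(0)|=k$.

We also use Frullani's integral: $\int_0^\infty(e^{-tu}-e^{-tv})\,dt/t=\ln(v/u)$ for $u,v>0$.

## B Proofs for Robustness in Cut Distance

Let $\nu=\mu-\hat\mu$, $c=C-\hat C$ and $\Lambda=\ln(eD\kappa)$. Scale $\alpha$ so that its entries lie in $[1,\kappa]$. Fix $S\subseteq A$, let $x_N=\alpha(N\cap S)/\alpha(N)\in[0,1]$, and define
$$H(y)=\sum_N\nu(N)\ln(1+yx_N)-c(S)\ln(1+y).$$

**Lemma B.1.** *$|H(y)|\le8\Delta\Lambda$ for $|y|\le1/2$.*

*Proof.* For $z\in[0,1]^A$, let
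$$F(z)=\sum_N\nu(N)\Big(1-\prod_{a\in N}z_a\Big)+\sum_ac_az_a.$$
This is the expectation of $\mathrm{cut}-\widehat{\mathrm{cut}}$ on a random set that omits each $a$ independently with probability $z_a$. Hence $|F|\le\Delta$ on the cube.

The degree of $F$ is at most $D$. For $z\ne\mathbf 0$, apply Markov's inequality to $u\mapsto F(uz/\|z\|_\infty)$ on $[0,1]$. Doing the same from the opposite corner, we get
$$|F(z)-F(\mathbf 0)|\le2D^2\Delta\|z\|_\infty,\qquad|F(z)-F(\mathbf 1)|\le2D^2\Delta\|\mathbf 1-z\|_\infty.\tag{B.1}$$

Let $\beta_a=(1+y)\alpha_a$ for $a\in S$, and $\beta_a=\alpha_a$ otherwise. Then $\beta(N)/\alpha(N)=1+yx_N$. With exponentials taken coordinatewise, Frullani's integral gives
$$H(y)=\int_0^\infty\big[F(e^{-t\beta})-F(e^{-t\alpha})\big]\frac{dt}{t}.$$
The entries of $\beta$ lie in $[1/2,3\kappa/2]$. By (B.1) and $e^{-x}\le1/(ex)$, the absolute value of the bracket is at most each of
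$$5D^2\kappa\Delta t,\qquad2\Delta,\qquad3D^2\Delta/t.$$
Use the first bound for $t\le1/(D^2\kappa)$, the last for $t\ge D^2$, and the second in between. This yields
$$|H(y)|\le5\Delta+2\Delta\ln(D^4\kappa)+3\Delta\le8\Delta\Lambda.\qquad\square$$

*Proof of Theorem 4.1.* Let $S$ attain the minimum in (3.1) for $\mathcal I$. Put
$$v=L(S)+C(A\setminus S),\qquad\hat v=\hat L(S)+\hat C(A\setminus S).$$
Then $v=\mathrm{val}(\alpha,\mathcal I)$ and $\hat v\ge\mathrm{val}(\alpha,\hat{\mathcal I})$. The cut of the empty set shows that $|c(A)|\le\Delta$. Moreover,
$$H'(0)=L(S)-\hat L(S)-c(S)=v-\hat v-c(A).$$

Let $p$ be the Taylor polynomial of $H$ of degree $k$ at zero. For $x\in[0,1]$ and $|y|\le1/2$, the corresponding remainder of $\ln(1+yx)$ has absolute value at most $\sum_{j>k}x2^{-j}/j\le x2^{-k}/k$. We also have
$$\sum_N|\nu(N)|x_N\le L(S)+\hat L(S),\qquad|c(S)|\le\Delta+C(A\setminus S)+\hat C(A\setminus S).$$
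By Lemma B.1, it follows that on $[-1/2,1/2]$,
$$|p|\le8\Delta\Lambda+\frac{2^{-k}}{k}(v+\hat v+\Delta).$$
Since $p'(0)=H'(0)$, Bernstein's inequality gives
$$|v-\hat v|\le\Delta+16k\Delta\Lambda+2^{1-k}(v+\hat v+\Delta)\le18k\Delta\Lambda+2^{1-k}(v+\hat v).$$
If $v\ge\hat v$, the theorem is immediate. Otherwise $v+\hat v\le2\hat v$, and so $v\ge(1-2^{2-k})\hat v-18k\Delta\Lambda$. $\square$

*Proof of Lemma 4.2.* We drop the hats and write $V=\mathrm{val}(\alpha,\hat{\mathcal I})$. The weights never exceed $\kappa\le D^{2+4/\epsilon}\le D^{6/\epsilon}$, which also bounds the number of updates.

An update of $a$ multiplies $L_a$ by at most $1+\epsilon/2$ and raises no other load. So at termination:

- if $\alpha_a>1$, then $L_a\le C_a$;
- if $\alpha_a<\kappa$, then $C_a\le(1+\epsilon/2)L_a$.

Let $u_a=\max\{0,\ln(\alpha_a/D)\}/\ln(\kappa/D)\in[0,1]$. The first property applies when $u_a>0$ and the second when $u_a<1$. Therefore
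$$\sum_a\big[(1-u_a)C_a+u_aL_a\big]\le(1+\epsilon/2)V.\tag{B.2}$$
On the other hand, weak duality gives
$$\mathrm{OPT}\le\sum_a(1-u_a)C_a+\sum_N\mu(N)\max_{a\in N}u_a.\tag{B.3}$$

Fix a type $N$ of positive supply. Let $\alpha^*$ be its largest weight and let $x_a=\alpha_a/\alpha(N)$. If $\alpha^*\le D$, then $u$ vanishes on $N$. Otherwise
$$\max_{a\in N}u_a-\sum_{a\in N}x_au_a\le\frac{\sum_{a\in N}x_a\ln(\alpha^*/\alpha_a)}{\ln(\kappa/D)}\le\frac{\sum_{a\in N}x_a\ln(1/x_a)}{(4/\epsilon)\ln D}\le\frac\epsilon4.$$
A type with $\alpha^*>D$ sends at least half of its supply to advertisers of weight above one, and these waste nothing. So such types have total supply at most $2V$.

Thus the last sum in (B.3) is at most $\sum_au_aL_a+\epsilon V/2$. With (B.2), this gives $\mathrm{OPT}\le(1+\epsilon)V$. $\square$

*Proof of Theorem 4.4.* We may assume that $\gamma$ is below a small constant, so that $\widehat{\mathrm{OPT}}=\Theta(\mathrm{OPT})$.

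A *$b$-completion* of a prefix of the arrivals is an instance that contains the prefix, has capacities $C$ and degree at most $D$, and is within cut distance $b$ of $\hat{\mathcal I}$. Finding one is a linear feasibility problem. The *residual* of a completion is obtained by removing the impressions already processed and the capacity already used.

When an impression arrives, let $b\in\{1,2,4,\dots\}$ be least such that the prefix including this impression has a $b$-completion. The value $b$ never decreases. It stays below $2\max\{\Delta,1\}$, because $\mathcal I$ is a $\Delta$-completion.

A *phase* is a maximal run of arrivals with the same $b$. At the start of a phase, the algorithm picks such a $b$-completion $\mathcal J$. It computes the weights of Theorem 4.3 from the residual of $\mathcal J$, with $\epsilon_b=f(b\ln D/\widehat{\mathrm{OPT}})$. It runs PW with these weights until the phase ends.

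Let $U$ be the amount matched before the phase plus the optimum of this residual. Let $\mathcal J'$ be a $b$-completion of the prefix at the end of the phase, with $\mathcal J'=\mathcal I$ in the last phase. In the last phase, we replace $b$ by $\max\{b,\Delta\}$ in distance bounds and account for this below.

Consider a phase other than the last. At its start, the residuals of $\mathcal J$ and $\mathcal J'$ are within distance $2b$. By Theorem 4.3, using the weights on the whole residual of $\mathcal J'$ would bring the total matched to at least $U-O(\epsilon_b\mathrm{OPT})$. So at the end of the phase, the amount matched plus the optimum of what remains of $\mathcal J'$ is at least this large. If the next phase has parameter $b'$, its residual is within distance $2b'$ of what remains of $\mathcal J'$. Hence $U$ drops by $O(\epsilon_b\mathrm{OPT})+2b'$ from one phase to the next.

In the last phase, $\Delta$ may be much larger than $b$, because the input may stop early. Let $\mathcal J''$ be a $b$-completion of the entire input. Then $\mathcal I$ is obtained from $\mathcal J''$ by deleting supply. The deleted amount equals the difference of their cuts at $S=A$, so it is at most $\Delta+b$. We therefore apply Theorem 4.3 to $\mathcal J''$, at distance $2b$, and then delete this supply to reach $\mathcal J'=\mathcal I$. The algorithm ends with at least $U-O(\epsilon_b\mathrm{OPT})-(\Delta+b)$.

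In the first phase, $U\ge\mathrm{OPT}-\Delta-b$. The values $b$ and $\epsilon_b$ grow geometrically over the phases, so the total loss is $O(f(\gamma)\,\mathrm{OPT})$. $\square$

## C The Proof for Theorem 5.1

Split the advertisers into levels $A_1,\dots,A_{w+1}$ of size $w$, and write $A_{>j}$ for the union of the levels above $j$. For each $a\in A_j$, the forecast has one impression of type $\{a\}\cup A_{>j}$, which we call a level-$j$ impression. Thus $\widehat{\mathrm{OPT}}=n$.

To form $\mathcal I$, choose $d_j\in A_j$ uniformly and independently for each $j\le w$, and remove $d_j$ from the neighborhood of its own impression. Impressions arrive in increasing order of level.

The change at level $j$ affects the reach of $S$ exactly when $d_j\in S$ and $S\cap A_{>j}=\emptyset$. This holds for at most one $j$. So $\Delta=1$ and $\mathrm{OPT}\ge n-1$.

Let $U$ be the capacity that the algorithm leaves unused. Let $X_j$ be the amount matched to $A_j$ before the first level-$j$ impression arrives. The levels below $j$ have capacity $(j-1)w$, and only the first $(j-1)w$ impressions are adjacent to them. Hence $U\ge X_j$.

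The advertiser $d_j$ is independent of everything that happens before level $j$, and it receives nothing from then on. Its expected final load is therefore $\mathbb E[X_j]/w$. It follows that
$$\mathbb E[U]\ge\sum_{j=1}^w\Big(1-\frac{\mathbb E[X_j]}{w}\Big)\ge w-\mathbb E[U].$$
So for some choice of $d_1,\dots,d_w$, the algorithm matches at most $n-w/2\le\mathrm{OPT}-(w/2-1)$ in expectation. $\square$

## D The Proof for Theorem 5.2

The construction has four positive integer parameters: an odd $k$, a number of levels $K\ge2\cdot5^k(k+2)^2$, a number of scales $J$, and a large dimension $M$. At first we allow neighborhoods of any size, including empty ones. We discard the unwanted ones at the end.

**The Polynomial:** Let $T=\pm T_k$, with the sign chosen so that $T'(0)=k$. Let
$$P(y,z)=y(1-y)\,T(y-z).$$
Then $|P(y,z)|\le y-y^2$ on $[0,1]^2$.

Let $G$ be the set of fractions in $[0,1]$ with denominator at most $k+2$. It has at most $(k+2)^2$ elements, and their mean is $1/2$. Write
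$$P(y,z)=\sum_{d=2}^{k+2}\sum_{g\in G}q_d(g)\,y^{gd}z^{(1-g)d},$$
where $q_d(g)=0$ unless $gd$ is an integer. By the Chebyshev recurrence, the absolute values of the coefficients of $T(y-z)$ sum to at most $5^k$. Hence $|G|\,|q_d(g)|\le K$.

Put $b_d=\sum_gg\,q_d(g)$. On the diagonal $z=y$, we have $P=0$ and $y\,\partial_yP=ky^2(1-y)$. Comparing coefficients of $y^d$ gives
$$\sum_gq_d(g)=0,\qquad b_2=\frac k2,\qquad b_3=-\frac k3,\qquad b_d=0\ \text{ for }d>3.\tag{D.1}$$

**The Instances:** There are $K$ levels $A_1,\dots,A_K$ of advertisers, each a copy of $\{0,1\}^M$. Every advertiser has capacity $2kKJ/2^M$.

Impressions come in classes $(j,l,d)$, with $1\le j\le K$, $J\le l<2J$ and $2\le d\le k+2$. Let $\lambda=4^J$. A random neighborhood of class $(j,l,d)$ is the set of points drawn as follows.

1. Draw $(g_1,\dots,g_M)$ uniformly from $G^M$.
2. Draw $\mathrm{Poisson}(2^ld)$ independent *home points* from $A_j$. The bits of each are independent, with means $g_1,\dots,g_M$.
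3. From each level above $j$, draw $\mathrm{Poisson}(2\lambda)$ independent uniform points.

Let $B_2=kK$ and $B_d=K$ for $d\ge3$. In the forecast, class $(j,l,d)$ adds $B_d\Pr[\text{neighborhood}=N]$ to the supply of $N$.

For each $i\le M$ we define an instance $\mathcal I_i$ with the same capacities. There the class adds $\mathbb E[W_i\mathbf 1\{\text{neighborhood}=N\}]$ to the supply of $N$, where
$$W_i=B_d+|G|\,q_d(g_i).$$
We have $0\le W_i\le2B_d$, and $\mathbb E[W_i]=B_d$ by (D.1). So in every instance the classes of one level have supply $2kKJ$, which is the capacity of a level. The total supply is $m=2kK^2J$.

**Lemma D.1.** *Each $\mathcal I_i$ is within cut distance $1$ of the forecast.*

*Proof.* Fix $S$ and let $s_j=|S\cap A_j|/2^M$. Total supplies and capacities agree, so it suffices to compare the supply of the neighborhoods that miss $S$.

Consider the classes of level $j$, and condition on all $g_h$ with $h\ne i$. For $\sigma\in\{0,1\}$, take a point of $A_j$ whose $i$th bit is $\sigma$ and whose other bits are drawn as in step 2. Let $\tau_\sigma$ be the probability that it lies in $S$. Put $y=e^{-\tau_1}$ and $z=e^{-\tau_0}$.

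Given $g_i=g$, the home points miss $S$ with probability $(y^{gd}z^{(1-g)d})^{2^l}$. Multiply this by $W_i-B_d$, average over $g_i$, and sum over $d$ and $l$. The result is $\sum_lP(y^{2^l},z^{2^l})$, whose absolute value is at most
$$\sum_{l=J}^{2J-1}\big(y^{2^l}-y^{2^{l+1}}\big)\le1-e^{-\lambda\tau_1}.$$
Averaging over the other $g_h$ makes the other bits uniform, so $\mathbb E[\tau_1]\le2s_j$. By concavity, the averaged bound is at most $1-e^{-2\lambda s_j}$.

Independently, the points of step 3 miss $S$ with probability $\prod_{j'>j}e^{-2\lambda s_{j'}}$. The total difference is therefore at most
$$\sum_{j=1}^K\big(1-e^{-2\lambda s_j}\big)\prod_{j'>j}e^{-2\lambda s_{j'}},$$
which telescopes to at most $1$. $\square$

**Lemma D.2.** *If $M$ is large enough in terms of $k$, $K$ and $J$, then every oblivious rule has average value at most $m-kKJ/12+1$ over $\mathcal I_1,\dots,\mathcal I_M$.*

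*Proof.* It suffices to treat deterministic rules. In $\mathcal I_i$, give an advertiser $a\in A_j$ with $i$th bit $a_i$ the price
$$p_i(a)=\frac j{2K}+\frac{a_i}2\in[0,1].$$
The mean price in level $j$ is $\pi_j=\frac j{2K}+\frac14$.

Charge the rule $p_i(a)$ for each unit sent to $a$, and $1$ for each unit left unassigned. Let $\Pi_i$ be the total charge. Since $\min\{L_a,C_a\}\le p_i(a)C_a+(1-p_i(a))L_a$, the value of the rule on $\mathcal I_i$ is at most
$$m-\Pi_i+2kKJ\sum_j\pi_j.\tag{D.2}$$

The rule splits a given neighborhood in the same way for all $i$. So the contribution of class $(j,l,d)$ to $\frac1M\sum_i\Pi_i$ is at least
$$\mathbb E\,\min\Big\{\frac1M\sum_iW_i,\ \ \min_{a\text{ drawn}}\frac1M\sum_iW_i\,p_i(a)\Big\}.\tag{D.3}$$
This expression does not involve the rule.

Condition on the Poisson counts, whose law does not depend on $M$. The minimum is then over finitely many averages, each of $M$ bounded i.i.d. variables. Their means are as follows.

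- For a home point, $\mathbb E[W_ia_i]=B_d/2+b_d$, so the mean is $B_d\pi_j+b_d/2$.
- For a point in a level $j'>j$, the mean is $B_d\pi_{j'}\ge B_d\pi_j+B_d/(2K)$.
- For the first term, the mean is $B_d\ge B_d\pi_j+B_d/(2K)$.

By (D.1), $b_d\le B_d/K$, so every mean is at least $B_d\pi_j+b_d/2$. By the law of large numbers and bounded convergence, (D.3) is at least $B_d\pi_j+b_d/2-o(1)$ as $M\to\infty$.

Now sum over the classes, using $\sum_dB_d=2kK$ and $\sum_db_d=k/6$:
$$\frac1M\sum_i\Pi_i\ge2kKJ\sum_j\pi_j+\frac{kKJ}{12}-o(1).$$
Substituting this into (D.2) proves the lemma. $\square$

*Proof of Theorem 5.2.* All estimates below hold once $\gamma_0$ is small enough. Note that $\delta\le\gamma_0/\ln2$, so $\delta$ is small and $D$ is large. Let $k$ be the largest odd integer not exceeding $\frac1{10}\ln(1/\gamma)$, and set
$$J=\Big\lfloor\tfrac14\log_2D\Big\rfloor,\qquad K=\Big\lceil\sqrt{2/(\delta kJ)}\Big\rceil.$$
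Then $K=\Theta(1/f(\gamma))$ and $4/\delta\le m\le16/\delta$. Since $5^k\le\gamma^{-1/6}$, the requirement $K\ge2\cdot5^k(k+2)^2$ holds.

The number of points drawn is independent of $g_1,\dots,g_M$, and its mean is at most $3K\lambda\le3K\sqrt D$. So in each instance, the neighborhoods with more than $D$ points have supply at most
$$3Km/\sqrt D\le3m^{3/2}\delta^2\le1.$$
Discard these and the empty neighborhoods from all instances. Each reach drops by an amount in $[0,1]$, so Lemma D.1 gives $\Delta\le2$. Discarding supply cannot raise the value of an oblivious rule, so Lemma D.2 still applies.

In the forecast, the supply with no home point is at most $m\exp(-2^{J+1})\le me^{-1/\delta}\le1$. Send every other surviving impression to its first home point. Before the discarding, that point is uniform in its level, so this assignment respects the capacities. Hence $\widehat{\mathrm{OPT}}\ge m-2$, and
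$$m\ge\mathrm{OPT}(\mathcal I_i)\ge m-4>2/\delta.$$
In particular, $\Delta<\delta\cdot\mathrm{OPT}(\mathcal I_i)$ for every $i$.

By Lemma D.2, every oblivious rule has, on some $\mathcal I_i$, an expected loss of at least
$$\frac{kKJ}{12}-5=\frac m{24K}-5\ge\frac m{48K}=\Omega(f(\gamma))\cdot\mathrm{OPT}(\mathcal I_i),$$
where we used $m/K\ge\sqrt m$.

Finally, the instances can be made integral. Multiply all supplies and capacities by a large factor and round them. There are finitely many types and advertisers, so this changes all cuts and all values by an arbitrarily small fraction of the optimum. $\square$
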